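# Optimality of the Reformulation-Linearization Technique among Monotone Linear Relaxations over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the compromise between size and strength in linear programming relaxations of bilinear and polynomial programs over polytopes. The Reformulation-Linearization Technique of degree $d$, RLT($d$), uses $O(m^d)$ inequalities on a polytope with $m$ facets. Its constraints do not depend on the objective function. It is also monotone, in that its bound does not deteriorate under affine changes of variables or the addition of constraints or auxiliary variables. We prove that any linear relaxation scheme that has these two properties and uses $O(m^\kappa)$ inequalities on all polytopes, where $\kappa<d+1$, is dominated by RLT($d$) on every instance. In particular, the pairwise product relaxation of Sherali and Alameddine is the strongest such scheme for bilinear programs whenever $\kappa<3$. If monotonicity is dropped, RLT($d$) remains optimal in worst-case relative error, for every class of objectives closed under affine substitution. Both results follow from a theorem identifying the degree of an RLT certificate, over an arbitrary polytope, with the exact exponent of the size of certain extended formulations. We deduce that no monotone scheme of polynomial size is exact for $xy$ over all pentagonal D-polytopes. We also deduce that, for quadratic programs, every such scheme that respects projective transformations is dominated by RLT(2).

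**Key words.** Bilinear programming, global optimization, reformulation-linearization technique, Handelman certificates, extended formulations.

## 1. Introduction

We study linear programming lower bounds for problems of the form

$$\text{Minimize } f(x)\quad\text{subject to } x\in Z\equiv\{x\in \operatorname{aff}Z:\ l_i(x)\ge 0,\ i=1,\dots,m\},\tag{1.1}$$

where $Z$ is a nonempty polytope, the affine functions $l_i$ define its facets, and $f$ is a polynomial. Jointly and separably constrained bilinear programs are of this form, as are concave and indefinite quadratic programs.

Al-Khayyal and Falk [2] bounded bilinear programs using convex envelopes over rectangles. Sherali and Alameddine [18] obtained a tighter bound by multiplying the constraints in pairs and replacing each nonlinear term by a new variable. Using products of up to $d$ constraints gives the relaxation RLT($d$). This was developed for polynomial programs by Sherali and Tuncbilek [19], and is the continuous counterpart of the hierarchy of Sherali and Adams [17].

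It is shown in [18] that RLT(2) produces the convex envelope of $xy$ over triangular and quadrilateral D-polytopes, that is, polygons having no edge of finite positive slope. A pentagon is also given for which RLT(2) fails and RLT(3) succeeds. The authors observe that strength must be weighed against size, and they list the design of a more effective scheme as a topic for research. This raises a basic question. Is the failure on the pentagon a defect of multiplying constraints, which a different construction of similar size could repair?

Much is known about the hierarchy itself. Its convergence follows from the theorem of Handelman [10], as discussed by Lasserre [14], and de Klerk and Laurent [6] give error bounds over the hypercube. Tawarmalani [20] has constructed different hierarchies, based on barycentric coordinates, which reach the convex hull for separably constrained problems. These works analyze particular constructions.

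The study of all linear programs of a given size was initiated by Yannakakis [21], and led to the lower bounds of Fiorini et al. [8] and Braun et al. [3]. The work closest to ours is that of Chan, Lee, Raghavendra and Steurer [4]. They prove that for Boolean constraint satisfaction problems in $n$ variables, linear programs of size $n^{d/2}$ have no better approximation guarantee than $d$ rounds of the Sherali–Adams hierarchy. Kothari, Meka and Raghavendra [13] extend this to weakly exponential sizes, and Lee, Raghavendra and Steurer [15] prove a semidefinite analogue.

In these theorems the variables range freely over a finite set, so the underlying polytope is a cube or a product of simplices. A general polytope can be brought into this setting by using the weights of its vertices as variables. However, RLT(2) over the simplex of vertex weights is already exact for every concave quadratic and every separably constrained bilinear program. This route therefore says nothing about products of the given constraints $l_i\geq0$.

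We prove the optimality of RLT over arbitrary polytopes, with no loss in the exponent. The competing relaxations may use any number of auxiliary variables and equations, and need not be symmetric or efficiently constructible. As in [4], their constraints must be chosen before the objective is known. Among such schemes of size $O(m^\kappa)$, $\kappa<d+1$, none has a better worst-case relative error than RLT($d$) on a class of objectives closed under affine substitution. Moreover, no monotone one has a better bound on even a single instance. The main new step represents an arbitrary polytope by unconstrained discrete variables while essentially preserving the degrees of certificates.

Section 2 defines the schemes and states the main results. Sections 3 and 4 construct the discrete representation, and Section 5 completes the proof of the main theorem. Section 6 gives applications, and Section 7 discusses possible extensions.

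We write $[N]=\{1,\dots,N\}$ and $(y)_k=y(y-1)\cdots(y-k+1)$. The indicator of a statement is $\mathbf 1[\cdot]$, and $z_S$ is the restriction of a string $z$ to the positions in $S$.

## 2. Linear Relaxation Schemes and the Optimality of RLT

### LINEARIZATIONS AND SCHEMES

Following [4], a *linearization* of $Z$ for a family of objectives consists of a polyhedron $Q$, a point $\hat x\in Q$ for each $x\in Z$, and an affine function $\hat f$ for each objective $f$, such that

$$\hat f(\hat x)=f(x)\quad\text{for all }x\in Z.\tag{2.1}$$

Its *bound* for $f$ is $\inf_Q\hat f$. Its *size* is the number of inequalities describing $Q$. Variables and equations are not counted.

An *objective class* assigns to each polytope $Z$ a family $\mathcal F(Z)$ of polynomial functions on $Z$, such that $f\circ\varphi\in\mathcal F(Z')$ whenever $f\in\mathcal F(Z)$ and $\varphi$ is an affine map of $Z'$ into $Z$. Examples are the quadratics, the concave quadratics, and the polynomials of degree at most $d$.

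A *scheme* $\mathcal S$ for the class assigns to every polytope $Z$ a linearization for $\mathcal F(Z)$. We denote its bound by $\nu_{\mathcal S}(Z,f)$. The scheme has *order* $\kappa>0$ if, for some constant $C$, its size is at most $C(1+m)^\kappa$ on every polytope with $m$ facets. It is *monotone* if

$$\nu_{\mathcal S}(Z',f\circ\varphi)\ge\nu_{\mathcal S}(Z,f)\quad\text{for every affine map }\varphi:Z'\to Z.\tag{2.2}$$

REMARK 1. Condition (2.2) is equivalent to requiring that the bound does not deteriorate under any of the following operations:

1. an affine change of coordinates on the affine hull of the polytope;
2. the addition of linear constraints;
3. the addition of a bounded variable that appears nowhere else.

Each operation is a case of (2.2). Conversely, $Z'$ is affinely isomorphic to $\{(\varphi(x),x):x\in Z'\}$, which is a subpolytope of the product of $Z$ with a box. For RLT(2), translation invariance and monotonicity under branching are noted in [18, Section 5 and Lemma 2].

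Let $H_d(Z)$ be the cone of nonnegative combinations of products of at most $d$ of the factors $l_i$, regarded as functions on $Z$. Repeated factors and the empty product are allowed. This cone is finitely generated, and hence closed. Put

$$\nu_d(Z,f)=\sup\{\beta:\ f-\beta\in H_d(Z)\},\tag{2.3}$$

with $\sup\emptyset=-\infty$. A finite supremum is attained. We first record some standard facts.

LEMMA 1. *RLT($d$) is a monotone scheme of order $d$ for the polynomials of degree at most $d$, and its bound is $\nu_d$.*

*Proof.* The feasible region of RLT($d$) consists of the linear functionals on polynomials of degree at most $d$ on $Z$ that equal 1 on the constant 1 and are nonnegative on all products of at most $d$ factors. There are at most $\binom{m+d}{d}$ products. Taking $\hat x$ to be evaluation at $x$ gives (2.1), and linear programming duality gives (2.3). If $\varphi$ maps $Z'$ into $Z$, then $l_i\circ\varphi\in H_1(Z')$ by Farkas' lemma. Hence composition with $\varphi$ maps $H_d(Z)$ into $H_d(Z')$, which yields (2.2). □

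### THE MAIN RESULTS

Suppose that $f-\beta\in H_d(Z)$. By Lemma 1, on any polytope $Z'$ with $m'$ facets, a single linearization of size $O((m')^d)$ proves all the inequalities $f\circ\varphi\ge\beta$ with $\varphi:Z'\to Z$ affine. Our main theorem is the converse.

THEOREM 1. (*Main Result*). *Let $Z$ be a polytope of positive dimension, $f$ a polynomial, $\beta$ a real number, and $d\ge1$ an integer, and suppose that $f-\beta\notin H_d(Z)$. Let $0<\kappa<d+1$. Then there exist polytopes $Z_N$ having at most $m_N$ facets, where $m_N\to\infty$, and finite sets $\Phi_N$ of affine maps of $Z_N$ into $Z$, with the following property. For all sufficiently large $N$, any linearization of $Z_N$ whose bound is at least $\beta$ for every objective $f\circ\varphi$, $\varphi\in\Phi_N$, has size greater than $m_N^{\kappa}$.*

Thus, for nonconstant $f$, the least degree of an RLT certificate for $f\ge\beta$ is exactly the exponent of the size needed to enforce all affine copies of this inequality. If there is no certificate, then no polynomial size suffices. The proof occupies Sections 3–5.

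THEOREM 2. *Let $\mathcal S$ be a monotone scheme of order $\kappa<d+1$ for an objective class $\mathcal F$, where $d\geq1$ is an integer. Then*

$$\nu_{\mathcal S}(Z,f)\le\nu_d(Z,f)\quad\textit{for every polytope $Z$ and every } f\in\mathcal F(Z).$$

*Proof.* If $Z$ is a point, then $\nu_d$ is exact. Otherwise, suppose that $\beta\equiv\nu_{\mathcal S}(Z,f)>\nu_d(Z,f)$, and apply Theorem 1 with an exponent $\kappa'\in(\kappa,d+1)$. By (2.2), the scheme has bound at least $\beta$ for every $f\circ\varphi$, $\varphi\in\Phi_N$. Hence $m_N^{\kappa'}<C(1+m_N)^\kappa$ for all large $N$, a contradiction. □

THEOREM 3. *Let $\mathcal S$ be any scheme, monotone or not, of order $\kappa<d+1$ for an objective class $\mathcal F$, where $d\geq1$ is an integer. Suppose that for some $\gamma\ge0$,*

$$\nu_{\mathcal S}(Z,f)\ge \min_Zf-\gamma\,(\max_Zf-\min_Zf)\quad\textit{for all $Z$ and all } f\in\mathcal F(Z).\tag{2.4}$$

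*Then (2.4) also holds with $\nu_d$ in place of $\nu_{\mathcal S}$.*

*Proof.* Fix $(Z,f)$, and let $\beta$ be the right-hand side of (2.4). Composing $f$ with a map into $Z$ cannot decrease its minimum or increase its maximum. Hence $\nu_{\mathcal S}(Z',f\circ\varphi)\ge\beta$ for every affine $\varphi:Z'\to Z$. If $\beta>\nu_d(Z,f)$, we reach the same contradiction as in Theorem 2. □

Theorem 2 persists for schemes that handle only bilinear objectives $c_0+c_1^tx+c_2^ty+x^tGy$.

COROLLARY 1. *Suppose that a scheme of order $\kappa<d+1$ is defined only for jointly constrained bilinear programs, or only for separably constrained ones. Suppose also that it satisfies (2.2) for maps of the form $(x,y)\mapsto(\varphi_1(x),\varphi_2(y))$. Then its bound is at most $\nu_d$ on every instance. In particular, if $\kappa<3$, it is dominated by RLT(2).*

*Proof.* Proceed as in Theorem 2, and write each $\varphi\in\Phi_N$ as $(\varphi_1,\varphi_2)$. Consider the bilinear objectives $f(\varphi_1(u),\varphi_2(u'))$, over $\{(u,u):u\in Z_N\}$ in the joint case and over $Z_N\times Z_N$ in the separable case. In either case the region has at most $2m_N$ facets and is mapped into $Z$, so all these objectives receive bounds of at least $\beta$. Keeping $Q$ and using only the points with $u=u'$, we obtain a linearization of $Z_N$ that contradicts Theorem 1. □

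REMARK 2. Theorem 2 fails without monotonicity, since one may use RLT(3) on pentagons and RLT(2) elsewhere. It also fails if the constraints may depend on the objective, since the single inequality $\hat f\ge\min_Z f$ is then available.

## 3. A Discrete Reformulation of the Polytope

Let $\Sigma$ be a finite alphabet and $I$ a finite set of positions. A function on $\Sigma^I$ is a *conical $r$-junta* [9, 13] if it is a sum of nonnegative functions, each depending on at most $r$ positions. Equivalently, it is a nonnegative combination of *conjunctions*, that is, indicators prescribing the symbols in at most $r$ positions. These functions form a closed cone. The product of a conical $r$-junta and a conical $r'$-junta is a conical $(r+r')$-junta.

Our aim is to construct a map $g$ from $\Sigma^I$ into a polytope $P\subseteq Z$, such that the slacks of $g$ are conical $r$-juntas while $f\circ g-\beta$ is not a conical $\lfloor\kappa r\rfloor$-junta. In this section we represent points of $P$ by discrete variables subject to pairwise constraints. In the next section we remove those constraints. The data of Theorem 1 are fixed throughout.

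### NORMALIZATION

We may assume that $Z\subset R^n$ contains the origin in its interior. Since $H_d(Z)$ is closed, there is an $\varepsilon\in(0,1)$ such that $f((1-\varepsilon)^2x)-\beta\notin H_d(Z)$. Choose a rational polytope $P$ with $(1-\varepsilon)Z\subseteq P\subseteq Z$. Then

$$F(x)\equiv f((1-\varepsilon)x)-\beta\notin H_d(P),\tag{3.1}$$

for otherwise, composition with the map $x\mapsto(1-\varepsilon)x$ of $Z$ into $P$ would contradict the choice of $\varepsilon$.

In Sections 3–5, $l_1,\dots,l_m$ denote rational facet functions of $P$. Since $P$ is bounded, they can be scaled by positive rationals so that $\sum_il_i\equiv1$. The map $l=(l_1,\dots,l_m)$ is injective, and $l_i(0)>0$ for all $i$.

### REPRESENTATION BY WORDS

Call a word $\omega\in[m]^t$ *admissible* if there is a point $p(\omega)\in P$ such that each letter $i$ occurs exactly $t\,l_i(p(\omega))$ times in $\omega$. Let $W_t$ be the set of admissible words. The following lemma uses the familiar passage from sampling without replacement to sampling with replacement; see [7].

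LEMMA 2. *There is a $t\ge d$ such that $W_t\neq\emptyset$ and the function $F\circ p$ on $W_t$ is not the restriction of a conical $d$-junta on $[m]^t$.*

*Proof.* Suppose otherwise, and let $t$ run through the large factorials. A conjunction on fewer than $d$ positions is a sum of conjunctions on exactly $d$ positions. Averaging a representation of $F\circ p$ over all permutations of the positions therefore gives

$$F(x)=\sum_{\alpha_1+\dots+\alpha_m=d}c^t_\alpha\,\frac{\prod_i(t\,l_i(x))_{\alpha_i}}{(t)_d},\qquad c_\alpha^t\ge0,\tag{3.2}$$

for every $x\in P$ such that $t\,l(x)$ is integral. For a fixed rational $x\in P$, this integrality holds for all large $t$, and the fraction tends to $\prod_il_i(x)^{\alpha_i}$. At $x=0$ all these limits are positive, so the coefficients are bounded. Along a subsequence on which the coefficients converge, we obtain $F(x)=\sum_\alpha c_\alpha\prod_il_i(x)^{\alpha_i}$ at all rational points of $P$, and hence on $P$. This contradicts (3.1). □

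Fix this $t$, and put $W=W_t$. The restrictions to $W$ of conical $d$-juntas form a finitely generated cone. Let $\Delta>0$ be the distance from $F\circ p$ to this cone in the maximum norm.

### REPRESENTATION BY TABLES

Admissibility involves all the letters of a word at once. We replace it by pairwise constraints, by hiding the word among many decoys.

Let $B$ be a positive integer and put $T=B|W|+1$. For $\omega\in W$, form a list containing $B$ copies of every word in $W$ and one additional copy of $\omega$. The *random table of $\omega$* is the $t\times T$ array whose columns are the words of this list in uniformly random order. We describe tables by two kinds of variables.

* For $b\in[T]$, the *column variable* $C_b$ ranges over $W$.
* For $a\in[t]$, put $n_{ai}=B\,|\{\chi\in W:\chi(a)=i\}|$. The *row variable* $R_a$ ranges over the strings in $[m]^T$ in which each letter $i$ occurs $n_{ai}$ times, except that one letter, denoted $e(R_a)$, occurs once more.

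The constraints are $R_a(b)=C_b(a)$ for all $a$ and $b$. Let $V_{ab}=\mathbf 1[R_a(b)\ne C_b(a)]$. For arbitrary values of the variables, define

$$\bar x=\sum_{b=1}^Tp(C_b)-B\sum_{\chi\in W}p(\chi).\tag{3.3}$$

The rows and columns of the random table of $\omega$ satisfy all the constraints and give $\bar x=p(\omega)$.

The coefficients in (3.3) sum to one. Hence

$$t\,l_i(\bar x)=\sum_a\Big(\sum_b\mathbf 1[C_b(a)=i]-n_{ai}\Big).$$

Substituting $n_{ai}=\sum_b\mathbf 1[R_a(b)=i]-\mathbf 1[e(R_a)=i]$, we obtain, whether or not the constraints hold,

$$t\,l_i(\bar x)=\sum_a\mathbf 1[e(R_a)=i]+\sum_{a,b}(U_{abi}-V_{ab}),\tag{3.4}$$

where

$$U_{abi}\equiv\mathbf 1[C_b(a)=i]-\mathbf 1[R_a(b)=i]+V_{ab}$$

is a nonnegative function of $R_a$ and $C_b$ alone.

The next lemma shows that each row reveals one letter of $\omega$, while a few columns reveal almost nothing further. Write $E_\omega$ for expectation over the random table of $\omega$.

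LEMMA 3. *Let $\psi\ge0$ be a function of the rows in a set $A\subseteq[t]$ and of at most $K\le B$ columns. Then there is a nonnegative function $c$ of $\omega_A$ such that*

$$\Big(1-\frac K{B+1}\Big)E_\omega\psi\le c(\omega_A)\le E_\omega\psi\qquad\text{for all }\omega\in W.\tag{3.5}$$

*Proof.* Let $\omega,\omega'\in W$ agree on $A$. Their lists have the same restrictions to $A$, counted with multiplicity. Hence the rows in $A$ have the same joint distribution in the two random tables.

Condition on these rows. The column positions then fall into groups according to their restrictions to $A$. Independently in each group, the words of the list having that restriction appear in uniformly random order. Prescribe values, compatible with the rows, for the columns on which $\psi$ depends, and suppose that the word $\chi$ is prescribed $k_\chi$ times. The conditional probability of this event in the table of $\omega$ is

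$$\frac1D\prod_{\chi\in W}(B+\mathbf 1[\chi=\omega])_{k_\chi}=\frac{B+1}{B+1-k_\omega}\cdot\frac1D\prod_{\chi\in W}(B)_{k_\chi}.$$

Here $D$ is a product of falling factorials of the group sizes, and is the same for $\omega$ and $\omega'$. Since $0\le k_\omega,k_{\omega'}\le K$, it follows that $E_{\omega'}\psi\ge(1-K/(B+1))E_\omega\psi$. Let $c(\omega_A)$ be the minimum of $E_{\omega'}\psi$ over all $\omega'\in W$ agreeing with $\omega$ on $A$, and let $c=0$ on strings that have no admissible extension. This gives (3.5). □

## 4. Removal of the Constraints

Because of the terms $-V_{ab}$ in (3.4), the point $\bar x$ may lie far outside $P$. We shall shrink it toward the origin by the acceptance probability of a consistency test. To preserve degrees, this test must inspect far fewer positions than are needed to read one row.

The encoding below achieves this. It combines Shamir's secret sharing [16] with pairwise consistency checks of the kind used by Ishai, Kushilevitz, Ostrovsky and Sahai [11]. Related ideas appear in the zero-knowledge proofs of [12], and in the conversion of partial functions into total ones in [1]. We need a form with exact conical identities, and prove it in full.

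LEMMA 4. *Consider finitely many variables $\xi_v$, with finite domains $\mathcal D_v$ and positive integer weights $w_v$, subject to finitely many constraints, each involving two distinct variables. Let $\Lambda\ge3$ be an integer and let $\delta>0$. For every sufficiently large integer $s$, there exist*

* *a finite alphabet $\Sigma$, and disjoint blocks $I_v$ of $\Lambda w_vs$ positions, with union $I$,*
* *decoding maps $\Sigma^{I_v}\to \mathcal D_v$ and a function $\tau:\Sigma^I\to[0,1]$,*
* *a random string $z(\xi)\in\Sigma^I$ for each assignment $\xi$ satisfying all the constraints,*

*with the following properties.*

(a) *The string $z(\xi)$ always decodes to $\xi$ and has $\tau=1$.*

(b) *Both $\tau$ and $1-\tau$ are conical $s$-juntas.*

(c) *If $V$ is the indicator that the decoded values violate a given constraint on $(\xi_u,\xi_v)$, then $\delta-\tau V$ is a conical $(|I_u|+|I_v|+s)$-junta.*

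(d) *For each $S\subseteq I$, the distribution of $z(\xi)_S$ depends only on those $\xi_v$ for which $|S\cap I_v|\ge(\Lambda-2)w_vs$.*

*Proof.* We begin with an observation valid over any field. For a nonempty finite set $G$, consider the following system in unknowns $y_{jk}$, indexed by ordered pairs of distinct elements of $G$:

$$y_{jk}+y_{kj}=a_{jk}\ \ (\{j,k\}\subseteq G),\qquad\sum_{k\in G\setminus\{j\}}y_{jk}=c_j\ \ (j\in G).\tag{4.1}$$

This system is solvable if and only if $\sum_{\{j,k\}}a_{jk}=\sum_jc_j$. Necessity follows by addition. For sufficiency, satisfy the first group of equations arbitrarily and fix $j_0\in G$. For each $j\ne j_0$, correct the equation of $j$ by changing $y_{jj_0}$ and $y_{j_0j}$ by opposite amounts. The equation of $j_0$ then holds by addition.

*Step 1 (Symbols).* Identify $I$ with a set of nonzero elements of a finite field $\mathbb F$, and put $d_v=(\Lambda-2)w_vs$. Each position $j\in I_v$ stores a *share* $\sigma_j\in\mathbb F^{\mathcal D_v}$.

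A *committee* for a constraint on $(\xi_u,\xi_v)$ is a set $H$ consisting of $(\Lambda-1)w_us$ positions of $I_u$ and $(\Lambda-1)w_vs$ positions of $I_v$. Call $H$ *valid* if its shares in the two blocks are the values of vector polynomials $\pi_u$ and $\pi_v$, of degrees less than $d_u$ and $d_v$, such that

$$\sum_\alpha\pi_u(0)_\alpha=\sum_{\alpha'}\pi_v(0)_{\alpha'}=1,\qquad\pi_u(0)_\alpha\,\pi_v(0)_{\alpha'}=0\ \text{ whenever $(\alpha,\alpha')$ violates the constraint}.\tag{4.2}$$

By Lagrange interpolation, validity is equivalent to a finite list of equations of degree at most two in the shares of $H$. Each monomial involves at most two positions, so each equation can be written as

$$\sum_{\{j,k\}\subseteq H}a_{jk}(\sigma_j,\sigma_k)=0.\tag{4.3}$$

For every constraint, committee and equation (4.3), introduce separate *auxiliary entries* $y_{jk}\in\mathbb F$, for $j\neq k$ in $H$, with $y_{jk}$ stored at position $j$. Associate with them the *checks*

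$$y_{jk}+y_{kj}=a_{jk}(\sigma_j,\sigma_k),\qquad\sum_{k\in H\setminus\{j\}}y_{jk}=0.\tag{4.4}$$

By the observation above, these checks can all be satisfied if and only if (4.3) holds.

The symbol at position $j$ consists of its share and all its auxiliary entries. We pad the symbols with ignored coordinates to obtain a common alphabet $\Sigma$. Given any $z\in\Sigma^I$, call a pair $\{j,k\}$ *faulty* if some check involving no symbols other than $z_j$ and $z_k$ fails. A committee that contains no faulty pair is valid.

*Step 2 (Decoding).* At most one vector polynomial of degree less than $d_v$ agrees with $(\Lambda-1)w_vs$ or more shares of $I_v$, because two such polynomials would agree at $d_v$ points. If this polynomial exists and has a nonzero constant term, decode the block to the index of the first nonzero coordinate of that term. Otherwise decode it to a fixed element of $\mathcal D_v$. By (4.2), if some committee for a constraint is valid, then the decoded values satisfy that constraint.

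*Step 3 (Test).* Let $q=s/(2|I|)$, which does not depend on $s$. Select each position independently with probability $q$, and condition on selecting at most $s$ positions. The conditioning event has probability at least $1/2$ by Markov's inequality. Call the resulting random set $J$, and define

$$\tau(z)=\Pr\{J\text{ contains no faulty pair}\}.$$

For a fixed $J$, this event and its complement depend only on $z_J$. This proves (b).

To prove (c), let $\tau'(z)$ be the probability that $J\cap(I_u\cup I_v)$ contains no faulty pair. Suppose that $V(z)=1$, so that every committee for the constraint contains a faulty pair. A maximal family of disjoint faulty pairs in $I_u\cup I_v$ must then cover more than $s$ positions, since otherwise the uncovered positions would contain a committee. Consequently,

$$\tau'(z)\le2(1-q^2)^{s/2}\le\delta$$

for large $s$. Now write

$$\delta-\tau V=(\delta-\tau'V)+(\tau'-\tau)V.$$

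The first term is a nonnegative function of the two blocks. The difference $\tau'-\tau$ is an average over $J$ of nonnegative functions of $z_J$, and so is a conical $s$-junta. This proves (c).

*Step 4 (Encoding).* Let $\xi$ satisfy the constraints. Independently for each $v$, choose a uniformly random vector polynomial of degree less than $d_v$ whose constant term is the unit vector indexed by $\xi_v$. Use its values as the shares of $I_v$. Every committee is then valid. Independently for each system (4.4), choose a uniformly random solution, and set the padding to zero. This defines $z(\xi)$, and (a) holds.

Any collection of fewer than $d_v$ shares of $I_v$ is uniformly distributed, whatever the value of $\xi_v$. To prove (d), it therefore suffices to show the following: given all the shares, the distribution of the auxiliary entries stored in $S$ depends only on the shares in $S$.

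Consider one system (4.4), with committee $H$. If $H\subseteq S$, the assertion is clear. Otherwise let $G=H\setminus S$. Take any entries at the positions of $H\cap S$ that satisfy the checks involving only those positions. The pair checks between $H\cap S$ and $G$ determine $y_{kj}$ for $k\in G$ and $j\in H\cap S$. What remains is a system (4.1) on $G$, with $c_k=-\sum_{j\in H\cap S}y_{kj}$. Adding the checks already satisfied, and using (4.3), we get

$$\sum_{k\in G}c_k=-\sum_{\{j,k\}\subseteq H,\ \{j,k\}\not\subseteq G}a_{jk}=\sum_{\{j,k\}\subseteq G}a_{jk}.$$

The remaining system is therefore solvable. Thus the solution set of (4.4) projects onto the affine space defined by the checks within $H\cap S$, and this space depends only on the shares in $S$. The projection of the uniform distribution on a finite affine space is uniform on its image. This proves (d). □

We now apply the encoding to the rows and columns of Section 3.

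THEOREM 4. *Under the hypotheses of Theorem 1, and with $P$ as in Section 3, there exist finite sets $\Sigma$ and $I$, a positive integer $r\le|I|$, and a map $g:\Sigma^I\to P$, such that each $l_i\circ g$ is a conical $r$-junta, while $f\circ g-\beta$ is not a conical $\lfloor\kappa r\rfloor$-junta.*

*Proof.* Since $\kappa<d+1$, we can choose an integer $\Lambda\ge3$ with

$$\kappa(\Lambda^2+\Lambda+1)<(d+1)\Lambda(\Lambda-2).\tag{4.5}$$

Put $K=(d+1)\Lambda$. Next choose $B\ge K$ so large that

$$\frac K{B+1}\max_W|F\circ p|<\Delta.\tag{4.6}$$

This fixes $T$. Put $\delta=\varepsilon\min_il_i(0)/T$. Apply Lemma 4 to the table variables, giving weight $\Lambda$ to each row and weight 1 to each column, and fix a suitable $s$. A row block has $\Lambda^2s$ positions and a column block has $\Lambda s$. Let $r=(\Lambda^2+\Lambda+1)s$, which is at most $|I|$ since $T\geq2$. Define

$$g(z)=(1-\varepsilon)\,\tau(z)\,\bar x(z),\tag{4.7}$$

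where $\bar x(z)$ is given by (3.3) at the decoded values.

Since $l_i$ is affine,

$$l_i\circ g=\varepsilon l_i(0)+(1-\varepsilon)\big[(1-\tau)l_i(0)+\tau\,l_i(\bar x)\big].$$

Using (3.4), this becomes

$$\begin{aligned}l_i\circ g={}&\big[\varepsilon l_i(0)-(1-\varepsilon)T\delta\big]+(1-\varepsilon)(1-\tau)l_i(0)\\&+\frac{1-\varepsilon}t\Big\{\sum_a\tau\,\mathbf 1[e(R_a)=i]+\sum_{a,b}\tau U_{abi}+\sum_{a,b}(\delta-\tau V_{ab})\Big\}.\end{aligned}$$

The first bracket is nonnegative. Every other term is a conical $r$-junta, by (b) and (c). Hence $l_i\circ g$ is a conical $r$-junta, and in particular $g$ takes its values in $P$.

Suppose now that $f\circ g-\beta=\sum_kh_k$, where each $h_k\ge0$ depends on a set $S_k$ of at most $\kappa r$ positions. By (4.5),

$$|S_k|<(d+1)\Lambda(\Lambda-2)s.$$

The threshold in (d) is $\Lambda(\Lambda-2)s$ for a row and $(\Lambda-2)s$ for a column. Hence $S_k$ reaches it in at most $d$ row blocks and at most $K$ column blocks. The expectation of $h_k$ over the encoding of a table is therefore a nonnegative function $\psi_k$ of at most $d$ rows and $K$ columns.

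Draw the random table of a word $\omega\in W$, and encode it. By (a), $g=(1-\varepsilon)p(\omega)$ with certainty. Taking expectations gives

$$F(p(\omega))=\sum_kE_\omega\psi_k.$$

Apply Lemma 3 to each $\psi_k$ and add the resulting functions. This gives a conical $d$-junta $c$ on $[m]^t$ with

$$0\le F\circ p-c\le\frac K{B+1}\,F\circ p\quad\text{on }W.$$

By (4.6), this contradicts the definition of $\Delta$. □

## 5. Proof of the Main Result

For an array $X\in\Sigma^{I\times[N]}$ and a selection $\theta\in[N]^I$, let $X_\theta=(X_{j,\theta_j})_{j\in I}\in\Sigma^I$. The following lemma is the entropy and random restriction argument of Chan et al. [4]. We hold its accuracy parameter fixed as $N$ grows, which avoids a loss in the exponent. We use the chain rule, the data processing inequality and Pinsker's inequality for relative entropy, with natural logarithms; see [5].

LEMMA 5. *Suppose that $h:\Sigma^I\to R$ is not a conical $D$-junta, and let $0<\zeta<D+1$. For all sufficiently large $N$, there is no family of at most $N^\zeta$ nonnegative functions of $X$ whose conical hull contains all the functions $X\mapsto h(X_\theta)$.*

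*Proof.* Suppose that such families $q_1,\dots,q_L$ exist for infinitely many $N$. Then $h\ge0$. Expectations, densities and $L^1$ norms below refer to uniform distributions. Discard any zero functions, and scale so that $Eq_k=1$. Then

$$h(X_\theta)=\sum_k\lambda_k(\theta)q_k(X),\qquad\lambda_k(\theta)\ge0,\qquad\sum_k\lambda_k(\theta)=Eh\equiv\mu.$$

Fix $\eta\in(0,1)$. The event $\mathcal E$ that $q_k(X)\le L/\eta$ for all $k$ has probability at least $1-\eta$. Put $q_k'=q_k\mathbf 1[\mathcal E]+\eta$, so that $\eta\le Eq_k'\le2$ and

$$\sum_k\lambda_k(\theta)q'_k(X)=h(X_\theta)\mathbf 1[\mathcal E]+\eta\mu.\tag{5.1}$$

Let $\mathcal P_k$ be the distribution with density $q'_k/Eq'_k$. This density is at most $1+L/\eta^2$. For a set $G\subseteq I\times[N]$, let $\mathcal K_k(G)$ be the relative entropy of the marginal of $\mathcal P_k$ on $G$ with respect to the uniform distribution. Then

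$$0\le\mathcal K_k(G)\le\log(1+L/\eta^2).$$

Starting from $G=\emptyset$, repeatedly adjoin a set of at most $|I|$ coordinates that increases $\mathcal K_k(G)$ by more than $\eta^2$, as long as one exists. The process stops at a set $G_k$ with

$$|G_k|\le|I|\,\eta^{-2}\log(1+L/\eta^2)=O(\log N).$$

Given $\theta$, let $S$ be the set of selected coordinates outside $G_k$. By the chain rule, $\mathcal K_k(G_k\cup S)-\mathcal K_k(G_k)$ is the relative entropy of the marginal on $G_k\cup S$ with respect to the product of the marginal on $G_k$ and the uniform distribution on $S$. By the stopping rule, it is at most $\eta^2$. Data processing and Pinsker's inequality now show that the density of $X_\theta$ under $\mathcal P_k$ is within $L^1$ distance $2\eta$ of a nonnegative function depending only on those $j$ for which $(j,\theta_j)\in G_k$.

For a uniformly random $\theta$, the probability that there are more than $D$ such indices $j$ is at most $2^{|I|}(|G_k|/N)^{D+1}$. Since $L\le N^\zeta$ and $\zeta<D+1$, the sum of these probabilities over $k$ tends to zero. For large $N$ we may therefore fix a $\theta$ having at most $D$ such indices for every $k$.

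Take the conditional expectation of (5.1) given $X_\theta$. The left side is within $L^1$ distance $4\eta\mu$ of a conical $D$-junta. The right side is within $L^1$ distance $\eta(\max h+\mu)$ of $h$. Since $\eta$ is arbitrary and the cone is closed, $h$ is a conical $D$-junta, a contradiction. □

*Proof of Theorem 1.* Take $g$ and $r$ from Theorem 4. Let $u(X)$ be the vector of values of all conjunctions on at most $r$ coordinates of $X\in\Sigma^{I\times[N]}$. Its length is $m_N=\Theta(N^r)$. Define

$$Z_N=\{u\ge0\}\cap\operatorname{aff}\{u(X):X\in\Sigma^{I\times[N]}\}.\tag{5.2}$$

The conjunctions on any given set of coordinates sum to one, so $Z_N$ is bounded. It has at most $m_N$ facets.

Fix $\theta$. Since each $l_i\circ g$ is a conical $r$-junta, there is a nonnegative matrix $A_\theta$ such that

$$A_\theta u(X)=l(g(X_\theta))\quad\text{for all }X.$$

This matrix maps the affine hull in (5.2) into the affine space $l(R^n)$, and it maps nonnegative vectors to nonnegative vectors. Hence it maps $Z_N$ into $l(P)$. Therefore $\varphi_\theta=l^{-1}\circ A_\theta$ is an affine map of $Z_N$ into $P\subseteq Z$, and $\varphi_\theta(u(X))=g(X_\theta)$. Let $\Phi_N$ be the set of these maps.

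Consider a linearization of $Z_N$ of size $L$ whose bound is at least $\beta$ for every $f\circ\varphi_\theta$. By Farkas' lemma, each function $\widehat{f\circ\varphi_\theta}-\beta$ agrees on $Q$ with a nonnegative combination of the constant 1 and the $L$ slacks of $Q$. Evaluate these identities at the points $\widehat{u(X)}$. With $h=f\circ g-\beta$, we find that all the functions $h(X_\theta)$ lie in the conical hull of $L+1$ nonnegative functions of $X$.

By Theorem 4, Lemma 5 applies with $D=\lfloor\kappa r\rfloor$ and any $\zeta\in(\kappa r,D+1)$. Hence $L+1>N^\zeta$ for all large $N$. Since $m_N^\kappa=O(N^{\kappa r})$, we conclude that $L>m_N^\kappa$ for all large $N$. □

## 6. Consequences for Special Instances

By Theorems 2 and 3, an example on which RLT fails becomes a limitation on other schemes. We give three applications.

### PENTAGONAL D-POLYTOPES

We first show that no monotone scheme of polynomial size extends the envelope results of [18] from quadrilaterals to all pentagons.

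COROLLARY 2. *For every monotone scheme of finite order for quadratic objectives, there is a pentagonal D-polytope on which the bound for $xy$ is strictly less than the minimum of $xy$.*

*Proof.* For $M>2$, consider the pentagon with vertices $(a,1/a)$, where $a\in\{1/M,1/2,1,2,M\}$. All its edges have negative slope. It lies in the convex set $\{x>0,\ xy\geq1\}$, so the minimum of $xy$ over it is 1. Its facet functions are

$$x+\frac y{2M}-\frac12-\frac1M,\quad x+\frac y2-\frac32,\quad\frac x2+y-\frac32,\quad\frac x{2M}+y-\frac12-\frac1M,\quad1-\frac{x+y}{M+1/M}.$$

If the scheme were exact for every $M$, Theorem 2 would give representations of $xy-1$ by products of these factors, of a fixed degree $d$. As $M\to\infty$, the factors converge to

$$x-\tfrac12,\qquad x+\tfrac y2-\tfrac32,\qquad\tfrac x2+y-\tfrac32,\qquad y-\tfrac12,\qquad 1.\tag{6.1}$$

All of these are positive at $(2,2)$, so the coefficients of the representations remain bounded. Passing to a limit expresses $xy-1$ as a nonnegative combination of products of the four nonconstant functions in (6.1).

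The leading terms of these products have nonnegative coefficients and cannot cancel. Hence no product has more than two factors. Since $x^2$ and $y^2$ do not occur in $xy-1$, the only product of two factors is $(x-\frac12)(y-\frac12)$, and its coefficient is one. At $(1,1)$ this product equals $1/4$ and all other terms are nonnegative, while $xy-1=0$. This is a contradiction. □

### PROJECTIVE TRANSFORMATIONS

RLT(2) has a further invariance. Let $\varphi(x)=A(x)/a(x)$ map $Z'$ into $Z$, where $A$ and $a$ are affine and $a>0$ on $Z'$. If $f$ is quadratic, then so is $a^2(f\circ\varphi)$. Call a monotone scheme for quadratic objectives *projective* if, for all such maps,

$$\nu_{\mathcal S}(Z,f)\ge\beta\quad\text{implies}\quad\nu_{\mathcal S}\big(Z',\,a^2(f\circ\varphi-\beta)\big)\ge0.\tag{6.2}$$

RLT(2) is projective, since $a$ and the functions $a\,(l_i\circ\varphi)$ are affine and nonnegative on $Z'$. With this requirement, it is optimal among schemes of all polynomial sizes.

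THEOREM 5. *Every projective scheme of finite order for quadratic objectives is dominated by RLT(2) on every instance.*

*Proof.* We may assume that $Z$ has positive dimension and is full-dimensional, with facet functions $l_i$ and an interior point $x^*$. Suppose that $\nu_{\mathcal S}(Z,f)\ge\beta$. Form the homogeneous polynomials

$$\tilde f(x,x_0)=x_0^2\,[f(x/x_0)-\beta],\qquad\tilde l_i(x,x_0)=x_0\,l_i(x/x_0).$$

For $0<\eta<1/4$, the map $(x,x_0)\mapsto x/x_0$ sends the polytope $\{\tilde l_i\ge0\ \forall i,\ \eta\le x_0\le1\}$ into $Z$. By (6.2) and Theorem 2, $\tilde f$ is a nonnegative combination of products of at most $d$ of the factors $\tilde l_i$, $x_0-\eta$ and $1-x_0$, where $d$ does not depend on $\eta$. Evaluation at $(x^*/2,1/2)$ bounds the coefficients uniformly in $\eta$. Hence such a representation also exists for $\eta=0$.

In that representation, the term of lowest degree of each product is obtained by deleting its factors $1-x_0$. These terms are positive at $(x^*,1)$, and so cannot cancel. Since $\tilde f$ is homogeneous of degree two, comparing terms of lowest degree expresses $\tilde f$ as a nonnegative combination of products of two of the factors $\tilde l_i$ and $x_0$. Setting $x_0=1$ gives $f-\beta\in H_2(Z)$. □

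### CONCAVE QUADRATIC PROGRAMS OF LOW RANK

The last application needs no monotonicity. Let $\mathcal F_n$ be the class of functions obtained by composing a concave quadratic on $R^n$ with an affine map.

COROLLARY 3. *Let $d\ge2$. If a scheme of order $\kappa<d+1$ for $\mathcal F_n$ satisfies (2.4), then $\gamma\ge n/(2d^2)-1$.*

*Proof.* Choose a polytope $Z\subset R^n$ lying between the balls of radii 1 and $\sqrt2$ about the origin, and let $f=-\|x\|^2$. The facet functions can be written as $1+a_i\cdot x$ with $\|a_i\|\le1$.

Let $x$ be a centered Gaussian vector with covariance $d^{-2}$ times the identity. By Wick's formula, the expectation of a product of at most $d$ factors is a sum over partial pairings of the factors. The empty pairing contributes 1. There are at most $(d^2/2)^k/k!$ pairings with $k$ pairs, and each contributes at most $d^{-2k}$ in absolute value. The expectation is therefore at least $2-e^{1/2}>0$.

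Thus the Gaussian moments are feasible for RLT($d$), and $\nu_d(Z,f)\le-n/d^2$. Since $\min_Zf\ge-2$ and $\max_Zf=0$, Theorem 3 gives $-n/d^2\ge-2(1+\gamma)$. □

## 7. Summary and Extensions

We have shown that, over any polytope, the degree of an RLT certificate for an inequality determines the exponent of the size of a linear program enforcing all its affine copies. Consequently, among monotone schemes whose constraints are independent of the objective, RLT($d$) cannot be improved on any instance without raising the order to at least $d+1$. For bilinear programs, this makes the relaxation of [18] the strongest such scheme of order below three.

These statements concern the growth of size over all polytopes. The polytopes $Z_N$ are extremely large, and the proof gives no useful numerical threshold. Nor does it exclude gains on a restricted family of polytopes, or from cuts generated for a particular objective, or from branching.

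Two questions remain open. The first is whether the size in Theorem 1 must be exponential in a power of $m_N$ when $f-\beta$ has no certificate of any degree; we have shown only that it exceeds every polynomial. The second is whether monotone semidefinite schemes of polynomial size are dominated by a fixed level of RLT augmented with sums of squares. The results of [15] suggest a substitute for Lemma 5, but Lemma 3 relies on the nonnegativity of individual terms, so a different discrete representation would be needed.
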